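# Optimal settling time for safe generalized Nash equilibrium seeking with high-order barriers and measured gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly multi-integrator players can reach the variational generalized Nash equilibrium of a strongly monotone game while obeying control barrier function inequalities for shared affine constraints. The players start at rest and measure the pseudo-gradient only at the profile they play, either continuously ($h=0$) or with period $h>0$. Controllers are deterministic, computation and communication are free, and the worst case is taken over all dimensions. For condition number $\kappa$ above an absolute constant and relative accuracy $\epsilon\le1/\kappa$, we prove that the optimal settling time is
$$\Big(\frac1{\alpha_1}+\frac{\kappa}{\alpha_2}+\kappa h\Big)\ln\frac1\epsilon,$$
up to factors depending only on the integrator order. Here $\alpha_1\le\alpha_2$ are the two smallest barrier gains, and the middle term is absent for single integrators. In this regime, and under continuous measurement, a second-order barrier therefore costs a factor of order $\kappa$ more than a first-order barrier with the same gain. For potential games, the same law holds with $\sqrt\kappa$ in place of $\kappa$.

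## 1 Introduction

In a game with shared constraints, an equilibrium seeking algorithm is called safe if the decisions are feasible at every instant. Safety matters most when the players learn their marginal costs by acting, since the search then takes place on the physical system. Control barrier functions (CBFs) provide safety by limiting the rate at which each constraint slack may shrink. The limit is set by the barrier gain, and it is natural to ask how much speed a prescribed gain costs.

CBF-based solvers were developed by Allibhoy and Cortés for optimization [2] and for monotone variational inequalities [3]. Meng, Li and Pavel [1] gave a distributed design for generalized Nash equilibrium (GNE) seeking. For single integrators with a $\mu$-strongly monotone, $\theta$-Lipschitz pseudo-gradient, they prove convergence when the gain exceeds $\theta^2/(4\mu)$. For multi-integrators they use a cascade of barriers, in the spirit of [4]. That extension also changes the information pattern, because the pseudo-gradient is evaluated at a look-ahead profile that nobody plays.

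High-order barriers have been combined with gradients taken at the physical state in feedback optimization [5] and in the accelerated safe gradient flow of Gao and Martínez [6]. The rate theorem of [6] requires a sufficiently large second gain. All of these gain conditions are sufficient conditions for particular designs, and they do not say what another controller could achieve.

Classical complexity bounds [7–9] do not settle the question either. They count gradient evaluations, so they give nothing when measurement is continuous. The ball oracle bound of [11] permits unlimited local information, but it confines each step to a small ball. A barrier permits arbitrarily fast motion along a constraint or away from it.

This paper determines the best possible speed. With $\kappa=\theta/\mu$, and under the restrictions stated in the abstract, the contributions are as follows.

1. We construct games on which every controller for integrators of order at least two needs time $\Omega((\kappa/\alpha_2)\ln(1/\epsilon))$. This holds even with continuous measurement, unbounded inputs and central coordination. The games satisfy the assumptions of [1], and their size is polynomial in $1/\epsilon$. We know of no earlier bound of this kind.
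2. We give a controller with sampled measurements that matches the lower bound for every order and all positive gains. It uses one projection onto the shared constraint set per sample. For single integrators with gain $\alpha$ and fast sampling, its time constant is $O(1/\alpha)$. The tuning certified in [1] gives $\Omega(\kappa^2/\alpha)$.
3. We prove both bounds for potential games, and hence for strongly convex optimization, with $\sqrt\kappa$ in place of $\kappa$.

Several ingredients are borrowed. Revealing a chain one link at a time is the resisting oracle method [7], and hiding links behind dead zones follows [10]. Our links are augmented Lagrangian terms [12]. The controller uses an optimistic gradient step [13,14] and measures gradients at running averages, as in [15]. Differencing such measurements was proposed by Cai, Luo, Wei and Zheng [16] for games with linear utilities. The main new step is a growth argument showing that a second-order barrier makes each link of a suitable chain cost a fixed amount of time on average.

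Section 2 states the problem. Section 3 proves the lower bound, and Section 4 presents the controller. Section 5 combines the two and compares them with existing designs. Section 6 concludes.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $\operatorname{proj}_{\mathcal X}$ is the projection onto $\mathcal X$. We write $[a]_+=\max\{a,0\}$, $[B]=\{1,\dots,B\}$ and $\partial=d/dt$. For a sequence, $\Delta a_k=a_k-a_{k-1}$. Vector inequalities are entrywise. Throughout, $\Lambda=\ln(1/\epsilon)$.

## 2 Preliminaries and game setup

### 2.1 Preliminary concepts

Player $i$ has decision $x_i\in\mathbb R^{n_i}$ and dynamics $x_i^{(r)}=u_i$, where $r\ge1$ and $u_i$ is locally integrable. The profile $x\in\mathbb R^n$ must stay in $\mathcal X=\{x\mid Gx\le H\}$. Given gains $\alpha_1,\dots,\alpha_r>0$, the barrier coordinates of [1] are
$$\zeta^0=x,\qquad \zeta^k=(1+\partial/\alpha_k)\zeta^{k-1},\quad k=1,\dots,r.$$

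**Definition 1.** A trajectory is *admissible* from $x_0\in\mathcal X$ if $x(0)=x_0$, $x^{(k)}(0)=0$ for $1\le k<r$, and $\zeta^r(t)\in\mathcal X$ for almost every $t\ge0$.

The condition $\zeta^r\in\mathcal X$ is the input constraint imposed in [1, Section 5]. For $r=1$ it reads $G\dot x\le-\alpha_1(Gx-H)$. Since $\zeta^r$ is symmetric in the gains, we label them so that $\alpha_1\le\dots\le\alpha_r$. We set $1/\alpha_2=0$ when $r=1$.

**Lemma 1.** *An admissible trajectory stays in $\mathcal X$. Let $\phi$ be affine and nonnegative on $\mathcal X$. Then $e^{at}\phi(x(t))$ is nonnegative and nondecreasing for every $a\ge\alpha_1$. If $r\ge2$, then $e^{\alpha_2t}\phi(x(t))$ is also convex.*

**Proof.** For $1\le k\le r$,
$$\zeta^{k-1}(t)=e^{-\alpha_kt}x_0+\int_0^t\alpha_ke^{-\alpha_k(t-s)}\zeta^k(s)\,ds .$$
This is a convex combination, so downward induction gives $\zeta^k(t)\in\mathcal X$ for all $k<r$. Hence $\varphi=\phi(x)$ satisfies $\varphi\ge0$ and $(\partial+\alpha_1)\varphi\ge0$. It follows that $(\partial+a)\varphi\ge0$. If $r\ge2$, then almost everywhere
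$$(\partial+\alpha_2)^2\varphi=\alpha_1\alpha_2\,\phi(\zeta^2)+(\alpha_2-\alpha_1)(\partial+\alpha_2)\varphi\ge0 .\qquad\square$$

### 2.2 Game setup

Player $i$ minimizes $J_i(x_i,x_{-i})$ subject to $x\in\mathcal X$. The pseudo-gradient $F$ stacks the partial gradients $\nabla_{x_i}J_i$. We keep the hypotheses of [1].

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $x_i$. The matrix $G$ has full row rank, which implies Slater's condition.

**Assumption 2.** $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$.

The variational GNE (v-GNE) is the unique $x^*\in\mathcal X$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\mathcal X$. Thus $\mu\|y-x^*\|^2\le\langle F(y),y-x^*\rangle$ on $\mathcal X$, and
$$\|y-x^*\|\le\|F(y)\|/\mu,\qquad y\in\mathcal X. \tag{1}$$

We treat two classes together. The *general class* contains all games satisfying Assumptions 1 and 2, and for it we set $\chi=\kappa$. The *potential class* contains those with $F=\nabla P$ for some $P$, and for it we set $\chi=\sqrt\kappa$.

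The set of measurement times is $\mathcal T=\{0,h,2h,\dots\}$ if $h>0$, and $\mathcal T=[0,\infty)$ if $h=0$.

**Definition 2.** Fix a class and all data other than the costs. A *controller* assigns to each pseudo-gradient $F$ in the class a trajectory $x^F$ that is admissible from $x_0$. It must be causal in the following sense. If $F'=F$ in a neighborhood of $x^F(s)$ for every $s\in\mathcal T\cap[0,t)$, then $x^{F'}=x^F$ on $[0,t]$.

**Remark 1.** A controller may be centralized, nonlinear and time-varying, and it may have unlimited memory. It knows $G,H,\mu,\theta$. It may also use any derivatives of $F$ that exist at the measured points. Lower bounds for such controllers apply in particular to distributed ones.

Call $T$ *achievable* if, for all player dimensions, all $G$ of full row rank, all $H$ and all $x_0\in\mathcal X$, some controller ensures
$$\|x^F(t)-x^*\|\le\epsilon\|x_0-x^*\|\quad\text{for all }t\ge T\text{ and all }F\text{ in the class}. \tag{2}$$

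**Problem 1.** Determine the infimum $T^*$ of the achievable times.

## 3 A lower bound for all controllers

In this section, $\chi\ge3600$, $0<\epsilon\le1/\kappa$, and $T$ is achievable. In particular, $\Lambda>8$.

### 3.1 Game design

Set $\nu=180/\chi$ and $\rho=1-\nu$, so that $180\epsilon\le\nu\le1/20$. Let $D$ be the least odd integer with $D\ge3\Lambda/\nu$, and put
$$\delta=\frac{\epsilon^3}{D+1},\qquad E=\lceil\alpha_1T+2\Lambda\rceil,\qquad B=\Big\lfloor\frac{44E}{\nu\delta}\Big\rfloor+1 .$$
Then $\rho^D\le\epsilon^3$. Also $D+1\le\chi\Lambda/60+3\le\epsilon^{-2}$, so $\delta\ge\epsilon^5$.

*Constraints.* For $j=0,\dots,D$, let $\mathcal V_j=[B]$ if $j$ is even and $\mathcal V_j=[B]^2$ if $j$ is odd. The coordinates of $x$ are $q_{j,v}$ and $p_{j,v}$ for $v\in\mathcal V_j$, together with one more coordinate $s$. Each coordinate belongs to a separate player. Write $\sigma=1+s$. The set $\mathcal X$ is defined by
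$$\begin{aligned}
&p_{j,v}\ge0\quad(\text{all }j),&\qquad &q_{j,v}\ge0\quad(j\text{ odd}),\\
&q_{j,a}\ge\sum_{b\in[B]}q_{j+1,(a,b)}\quad(j\text{ even}),&&\sum_{j,v}(q_{j,v}+p_{j,v})\le\frac{4\sigma}{\nu}.
\end{aligned}\tag{3}$$
Order the variables as $p$, odd layers of $q$, even layers of $q$, and $s$. The constraint matrix is then square and triangular with nonzero diagonal, so it has full row rank. All coordinates of $q$ and $p$ are nonnegative on $\mathcal X$. We take $x_0=0$.

*Keys.* A key $(a_0,\dots,a_D)\in[B]^{D+1}$ selects the index $v_j=a_j$ for even $j$, and $v_j=(a_{j-1},a_j)$ for odd $j$. Write $q_j=q_{j,v_j}$ and $p_j=p_{j,v_j}$. With the constant $q_{-1}=1/\rho$, define $w_j=q_j-q_{j+1}$ for $-1\le j<D$, and
$$\ell_j=\begin{cases}w_{j-1}-\tfrac23w_{j-3},& j\ge3\text{ odd},\\ w_{j-1},&\text{otherwise},\end{cases}\qquad 0\le j\le D.$$
By (3), $w_j\ge0$ on $\mathcal X$ for even $j$. Hence, for $j\ge1$, the function $\hat\ell_j=\ell_j+q_j$ satisfies
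$$\ell_j\le\hat\ell_j\le q_{j-1}\quad\text{on }\mathcal X. \tag{4}$$
Note that $\ell_j$ depends only on $a_0,\dots,a_j$, and $\hat\ell_j$ depends only on $a_0,\dots,a_{j-1}$.

*Costs.* Let $\bar\ell_j$ be the value of $\ell_j$ when $q_i=\rho^i$ for all $i$. It equals $\nu\rho^{j-1}$ or $\nu\rho^{j-1}(1-\frac23\rho^{-2})$. Let $\lambda_j=\rho^j$ for even $j$, and $\lambda_j=\rho^j/(1-\frac23\rho^2)$ for odd $j$. Then
$$\nu\rho^j/4\le\bar\ell_j\le\rho^j/19,\qquad \rho^j\le\lambda_j\le3\rho^j .$$
We use the following coefficients, which do not depend on the key:
$$\gamma_j=\frac{\bar\ell_j}{\lambda_j-\bar\ell_j}\in\Big[\frac{\nu}{12},1\Big],\qquad c_j=\frac{\nu\lambda_j}{\bar\ell_j}\in(0,12].$$
For $0\le k\le D$, define
$$\mathscr L_k=\frac\nu2(\|q\|^2+s^2)-\sum_{j=0}^D\sum_{v\in\mathcal V_j}\frac{1+\gamma_j}{2}p_{j,v}^2+\frac12\sum_{j=0}^k[p_j+\ell_j-\delta\sigma]_+^2, \tag{5}$$
$$P_k=\frac{\nu^2}2\|x\|^2+\frac12\sum_{j=0}^kc_j[\ell_j-\delta\sigma]_+^2. \tag{6}$$
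For the general class, the owners of $q$ and $s$ minimize $\mathscr L_k$, and the owners of $p$ minimize $-\mathscr L_k$. For the potential class, every player minimizes $P_k$. In either case, $F_k$ denotes the pseudo-gradient. It depends only on $a_0,\dots,a_k$. We call the $j$th term of the last sum *gate $j$*.

**Remark 2.** While gate $j$ has a negative argument, it reveals nothing about $a_j$. To open gate $2i+1$, the players must raise the slack $w_{2i}$ to about two thirds of $w_{2i-2}$. Under a first-order barrier, they can stop raising $w_{2i-2}$ as soon as its own gate has opened. Under a second-order barrier, the convexity in Lemma 1 prevents an abrupt stop. Each new slack must therefore catch up with one that is still moving.

**Lemma 2.** *After multiplication of the costs by a common positive constant, every $F_k$ belongs to the class under consideration. Its v-GNE has norm at most $2/\nu^2$.*

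**Proof.** The linear parts of $q\mapsto w$ and $w\mapsto\ell$ have norms at most $2$ and $5/3$. Hence the linear part of the map from $x$ to the gate arguments has squared norm at most
$$1+(10/3)^2+\delta^2(D+1)\le13 .$$

The function $\mathscr L_k$ is $\nu$-strongly convex in $(q,s)$. It is $(\nu/12)$-strongly concave in $p$, because $t\mapsto[t+b]_+^2-t^2$ is concave for every $b$. In the general case, $F_k$ is therefore $(\nu/12)$-strongly monotone and $15$-Lipschitz. The ratio of these constants is $180/\nu=\kappa$.

In the potential case, $F_k$ is $\nu^2$-strongly monotone and $157$-Lipschitz, and $157/\nu^2\le\kappa$. Rescaling now gives the first claim in both cases, and it does not move the equilibrium.

Before rescaling, both monotonicity constants are at least $\nu^2$. At $x=0$ only gate $0$ has a positive argument, and $\|F_k(0)\|\le2$. The second claim follows from (1). $\square$

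Let $\bar x$ have $q_j=\rho^j$ for all $j$. In the general case, let it also have $p_j=\lambda_j-\bar\ell_j$. All other coordinates are zero. Then $\bar x\in\mathcal X$ and $\|\bar x\|^2\le10/\nu\le1/(18\epsilon)$.

**Lemma 3.** *For every key, a trajectory satisfying (2) for $F_D$ obeys*
$$\|x(t)-\bar x\|\le\sqrt\epsilon/2\quad\text{for all }t\ge T. \tag{7}$$

**Proof.** The choice of $\lambda_j$ gives
$$\sum_{j=0}^D\lambda_j\ell_j=\sum_{j=-1}^{D-2}\rho^{j+1}w_j+\lambda_Dw_{D-1}.$$
Let $\bar q$ be the $q$-part of $\bar x$, and put $R=\nu\bar q+\nabla_q\sum_j\lambda_j\ell_j$. This vector vanishes except in the coordinates $q_{D-1}$ and $q_D$. There it equals $\lambda_D-\rho^D$ and $\nu\rho^D-\lambda_D$. Thus $\|R\|\le4\epsilon^3$.

First replace $\delta$ by $0$ in (5) and (6). In the general case, the gate arguments at $\bar x$ are $\lambda_j$, and $(1+\gamma_j)p_j=\lambda_j$. So $F_D(\bar x)$ has $q$-part $R$ and no other part. In the potential case, $c_j\bar\ell_j=\nu\lambda_j$, and the same holds with $\nu R$.

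Restoring $\delta$ changes the $(q,p)$-part by at most $12\sqrt{13}\,\delta\sqrt{D+1}$. It changes the $s$-part by at most $3\delta(D+1)$. Hence $\|F_D(\bar x)\|\le51\epsilon^3$, and (1) gives $\|\bar x-x^*\|\le51\epsilon^3/\nu^2\le\epsilon$. Finally, (2) yields
$$\|x(t)-\bar x\|\le\epsilon(\|\bar x\|+\epsilon)+\epsilon\le\sqrt\epsilon/2 .\qquad\square$$

### 3.2 Settling time analysis

Fix a controller that achieves (2) on the set (3) from $x_0=0$. Let $x^k$ be its trajectory for the rescaled game $F_k$. By Lemma 1, $\sigma>0$ along every admissible trajectory.

Call a coordinate of $q$ or $p$ *heavy* for a trajectory if it exceeds $\delta\sigma/4$ at some time in $[0,T]$. We first show that the barrier prevents a scan of all candidates for the next key entry.

**Lemma 4.** *Fewer than $B$ coordinates are heavy for $x^k$.*

**Proof.** By (2) and Lemma 2, $\sigma(T)\le1+4/\nu^2\le\epsilon^{-2}$. The continuous nondecreasing function $e^{\alpha_1t}\sigma(t)$ thus goes from $1$ to at most $e^E$ on $[0,T]$. Cover $[0,T]$ by at most $E$ closed intervals, on each of which it grows by a factor of at most $e$.

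Suppose a coordinate $y$ exceeds $\delta\sigma/4$ at time $t$, in an interval with right endpoint $t'$. By Lemma 1,
$$e^{\alpha_1t'}y(t')\ge e^{\alpha_1t}y(t)>\frac{\delta}{4e}\,e^{\alpha_1t'}\sigma(t').$$
So $y(t')>\delta\sigma(t')/11$. By the last constraint in (3), at most $44/(\nu\delta)$ coordinates have this property. Summing over the intervals proves the claim. $\square$

Next we choose a key for which the gates must be opened one at a time.

**Lemma 5.** *There are a key and times $0=t_0\le t_1\le\dots\le t_D\le T$ such that, along $x^D$:*

*(i) $q_j\le\delta\sigma/4$ on $[0,t_j]$ for every $j$;*

*(ii) if $j\ge1$ and $t_j<T$, then $t_j\in\mathcal T$, $t_j>t_{j-1}$, and $\ell_j\ge\delta\sigma/4$ at time $t_j$.*

**Proof.** Take $a_0=1$. Suppose $a_0,\dots,a_{j-1}$ have been chosen, so that $x^{j-1}$ and $\hat\ell_j$ are determined. The $B$ values of $a_j$ select disjoint pairs of coordinates $(q_j,p_j)$. By Lemma 4, we can choose $a_j$ so that neither coordinate is heavy for $x^{j-1}$. Let $t_j$ be the first time in $\mathcal T\cap[0,T]$ at which $\hat\ell_j\ge\delta\sigma/2$ along $x^{j-1}$. If there is none, set $t_j=T$.

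Along $x^{j-1}$, at each measurement time before $t_j$, the argument of gate $j$ is at most
$$p_j+\hat\ell_j-\delta\sigma<-\delta\sigma/4<0 .$$
Thus $F_j=F_{j-1}$ near each of these measured points. Causality gives $x^j=x^{j-1}$ on $[0,t_j]$.

For $j<D$, (4) now gives $\hat\ell_{j+1}\le q_j\le\delta\sigma/4$ along $x^j$ on $[0,t_j]$. This also holds for $j=0$, since $q_0(0)=0$. Hence $t_{j+1}\ge t_j$, with strict inequality if $t_{j+1}<T$.

It follows that $x^D=x^{j-1}$ on $[0,t_j]$ for every $j\ge1$, which proves (i). For (ii), it remains to note that $\ell_j=\hat\ell_j-q_j\ge\delta\sigma/2-\delta\sigma/4$ at time $t_j$. $\square$

**Theorem 1.** *Consider either class, with $\chi\ge3600$ and $0<\epsilon\le1/\kappa$. Every achievable $T$ satisfies*
$$T\ge\max\Big\{\frac1{\alpha_1},\ \frac{\chi h}{540},\ \frac{\chi}{31000\,\alpha_2}\Big\}\ln\frac1\epsilon .$$

**Proof.** *The first term.* Take $\mathcal X=[0,\infty)$, $F(x)=\mu x$ and $x_0=1$. Then $x^*=0$, while Lemma 1 gives $x(T)\ge e^{-\alpha_1T}$. Hence $\alpha_1T\ge\Lambda$.

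*The second term.* Return to the key and the trajectory $x^D$ of Lemma 5. Let $K=2I+1$ be the least odd integer with
$$K\ge\frac{\Lambda}{3\nu}=\frac{\chi\Lambda}{540}.$$
Then $53\le K\le D$. Since $\ln(1/\rho)\le1.06\nu$, we have $\rho^K\ge e^{-0.36\Lambda-0.11}\ge\sqrt\epsilon$.

By (7), $q_K(T)\ge\sqrt\epsilon/2$ and $\sigma(T)\le2$. So $q_K(T)>\delta\sigma(T)/4$, and Lemma 5(i) forces $t_K<T$. By Lemma 5(ii), $0=t_0<t_1<\dots<t_K<T$ are measurement times. Thus $T\ge Kh$.

*The third term.* Let $r\ge2$. Put $t'_{-1}=0$. For $0\le i\le I$, put $t'_i=t_{2i+1}$ and
$$W_i(t)=e^{\alpha_2t}w_{2i}(t),\qquad b_i=W_i(t'_i)-W_i(t'_{i-1}),\qquad d_i=t'_i-t'_{i-1}>0 .$$
By Lemma 1, each $W_i$ is nonnegative, nondecreasing and convex. Also, $S(t)=e^{\alpha_2t}\sigma(t)$ is nondecreasing, with $S(0)=1$.

Since $W_0(0)=0$ and $\ell_1=w_0$, Lemma 5(ii) gives $b_0\ge\delta/4$. For $i\ge1$, it gives
$$W_i(t'_i)\ge\tfrac23W_{i-1}(t'_i)+\delta S(t'_i)/4 .$$
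On the other hand, $w_{2i}\le q_{2i}$ and $t'_{i-1}\le t_{2i}$, so Lemma 5(i) gives
$$W_i(t'_{i-1})\le\delta S(t'_{i-1})/4\le\delta S(t'_i)/4 .$$
Subtracting, we obtain $b_i\ge\frac23W_{i-1}(t'_i)$.

To the right of $t'_{i-1}$, the convex function $W_{i-1}$ lies above its secant line through $t'_{i-2}$ and $t'_{i-1}$. Therefore
$$W_{i-1}(t'_i)\ge b_{i-1}\frac{d_{i-1}+d_i}{d_{i-1}}\ge2b_{i-1}\sqrt{\frac{d_i}{d_{i-1}}}.$$
However the controller spaces the opening times, it follows that
$$\frac{b_i^2}{d_i}\ \ge\ \frac{16}{9}\cdot\frac{b_{i-1}^2}{d_{i-1}},\qquad 1\le i\le I. \tag{8}$$

At the start of the chain, $b_0^2/d_0\ge\delta^2/(16T)$. At its end, $b_I\le W_I(T)$. By convexity, $b_I/d_I$ is at most the secant slope of $W_I$ on $[T,2T]$, and hence at most $W_I(2T)/T$. By (7), $w_{2I}\le q_{2I}\le2$ at times $T$ and $2T$. So $b_I^2/d_I\le4e^{3\alpha_2T}/T$, and (8) yields
$$(16/9)^I\le64\,\delta^{-2}e^{3\alpha_2T}\le e^{11\Lambda+3\alpha_2T}.$$
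We have $I\ln(16/9)\ge K/4$ and $\Lambda\le\alpha_1T\le\alpha_2T$. Thus $K\le56\,\alpha_2T$, which gives the third term. $\square$

**Remark 3.** The term $\chi h\Lambda$ is the classical query bound [7–9]. The new term is $\chi\Lambda/\alpha_2$. To prove it, we may assume $\alpha_1T\le\chi\Lambda$, since it holds trivially otherwise. The number of players, at most $2(D+1)B^2+1$, is then polynomial in $1/\epsilon$. For $\epsilon=1/\kappa$, it is polynomial in $\kappa$.

## 4 A matching controller

In this section, $\kappa\ge1$ is arbitrary and $\mathcal X$ is any constraint set from Section 2. Symbols introduced in Section 3 are no longer in use.

### 4.1 Algorithm design

The controller selects one target in $\mathcal X$ per period and approaches it through two smoothing stages. The first stage uses the polynomial
$$\psi(s)=\frac{\int_0^st^{r-1}(1-t)^{r-1}dt}{2\int_0^1t^{r-1}(1-t)^{r-1}dt},\qquad s\in[0,1].$$
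It increases from $0$ to $1/2$, and its derivatives of orders $1,\dots,r-1$ vanish at both ends. Its lowest-order term is a positive multiple of $s^r$. So there is $s_0\in(0,1)$ such that these derivatives are nonnegative on $[0,s_0]$. Choose $C_r\ge1$, depending only on $r$, with
$$\sum_{j=1}^{r-1}\binom{r-1}{j}C_r^{-j}\max_{[0,1]}|\psi^{(j)}|\le\psi(s_0). \tag{9}$$

Let $\tau$ be the least element of $\mathcal T$ with $\tau\ge C_r/\alpha_2+1/(\chi\alpha_1)$. Set
$$M=10^4\chi,\qquad \eta=1/M,\qquad a=\tau^{-1}\ln(1+\eta).$$
Then $a\le\alpha_1$, and
$$M\tau\le10^4\Big(\frac1{\alpha_1}+\frac{C_r\chi}{\alpha_2}+\chi h\Big). \tag{10}$$

Given targets $y_1,y_2,\dots\in\mathcal X$, put $\xi_0=x_0$ and $\xi_k=(\xi_{k-1}+y_k)/2$. On $[(k-1)\tau,k\tau]$, define
$$\xi(t)=\xi_{k-1}+\psi\Big(\frac t\tau-k+1\Big)(y_k-\xi_{k-1}),\qquad \dot x=a(\xi-x), \tag{11}$$
with $x(0)=x_0$. The input is $u=x^{(r)}$.

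**Lemma 6.** *For all targets in $\mathcal X$, the trajectory (11) is admissible.*

**Proof.** The function $\xi$ is $C^{r-1}$, and its derivatives of orders $1,\dots,r-1$ vanish at $0$. So $x$ is $C^r$ and starts at rest.

Let $\Pi=\prod_{j=2}^r(1+\partial/\alpha_j)$. On the $k$th interval,
$$\Pi\xi=\xi_{k-1}+\Big(\psi+\sum_{j=1}^{r-1}e_j\psi^{(j)}\Big)(y_k-\xi_{k-1})$$
with constants $0\le e_j\le\binom{r-1}{j}C_r^{-j}$. The bracket is nonnegative on $[0,s_0]$ by the choice of $s_0$, and on $[s_0,1]$ by (9). By (9) it is also at most $1$. Hence $\Pi\xi\in\mathcal X$.

The function $\hat x=\Pi x$ solves $\dot{\hat x}=a(\Pi\xi-\hat x)$ with $\hat x(0)=x_0$, so $\hat x\in\mathcal X$. Finally,
$$\zeta^r=(1-a/\alpha_1)\hat x+(a/\alpha_1)\Pi\xi\in\mathcal X .\qquad\square$$

It remains to choose the targets. From now on, subscripts are sample indices, and $x_k=x(k\tau)$. Integrating (11) with $e^{-a\tau}=M/(M+1)$ gives
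$$z_k:=x_k+M\Delta x_k=\xi_{k-1}+\omega\Delta\xi_k, \tag{12}$$
where $\omega=2(M+1)\int_0^\tau ae^{-a(\tau-t)}\psi(t/\tau)\,dt\in[0,1]$. With $\beta=2-\omega\in[1,2]$, we have
$$y_k=z_k+\beta\Delta\xi_k=\xi_k+\Delta\xi_k=\xi_{k-1}+2\Delta\xi_k. \tag{13}$$

At time $k\tau$, the players measure $F(x_k)$ and compute
$$v_k=\begin{cases}F(x_k)+M\big(F(x_k)-F(x_{k-1})\big),&\text{general class},\\ F(x_k)+M\mu\,\Delta x_k,&\text{potential class},\end{cases} \tag{14}$$
$$y_{k+1}=\operatorname{proj}_{\mathcal X}\Big(y_k-\frac\eta\mu\big(v_k+(1+\beta)\Delta v_k\big)\Big). \tag{15}$$
We initialize with $x_{-1}=y_0=z_0=x_0$, and all differences with index $0$ are zero. The trajectory on $(k\tau,(k+1)\tau]$ uses measurements up to time $k\tau$ only. So this is a controller in the sense of Definition 2.

**Remark 4.** Apart from the projection, each player performs its own block of (11), (14) and (15), using its own measured partial gradient. The projection is a quadratic program with separable cost and the shared constraint. Like the multiplier program of [1], it couples the whole network. We do not count the communication needed to solve it.

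### 4.2 Convergence analysis

Translate coordinates so that $x^*=0$, and divide the costs by $\mu$. The algorithm is unchanged, and now $\mu=1$ and $\theta=\kappa$. Write $f_k=F(x_k)-F(0)$ and $\tilde v_k=v_k-F(0)$.

For affine $F$, the first line of (14) equals $F(z_k)$, which is the observation used in [16]. This identity fails for nonlinear $F$. The next lemma replaces it.

**Lemma 7.** *There are numbers $\Phi_k\ge\|x_k\|^2$ and $d_k\ge\|z_k-x_k\|^2$, with $\Phi_0\le\kappa\|x_0\|^2$ and $d_0=0$, such that*
$$\langle\tilde v_k,z_k\rangle\ge\Phi_k+M\Delta\Phi_k+d_k\qquad(k\ge1), \tag{16}$$
$$\eta^2\|\Delta v_k\|^2\le10^{-6}\|\Delta z_k\|^2+\frac{\eta}{600}(d_k+d_{k-1})\qquad(k\ge1), \tag{17}$$
$$\eta^2\|\tilde v_k\|^2\le10^{-6}\big(\Phi_k+\|z_k\|^2\big)\qquad(k\ge0). \tag{18}$$

**Proof.** *General class.* Here $\eta\kappa=10^{-4}$. Take
$$\Phi_k=\langle f_k,x_k\rangle,\qquad d_k=M(M+1)\langle\Delta f_k,\Delta x_k\rangle .$$
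The stated bounds on $\Phi_k$ and $d_k$ follow from Assumption 2. Since
$$\Delta\Phi_k=\langle f_k,\Delta x_k\rangle+\langle\Delta f_k,x_k\rangle-\langle\Delta f_k,\Delta x_k\rangle,$$
(16) holds with equality. The bound $\|\tilde v_k\|\le\kappa(2\|x_k\|+\|z_k\|)$ gives (18).

For (17), note that
$$\Delta v_k=(M+1)\Delta f_k-M\Delta f_{k-1},\qquad \Delta z_k=(M+1)\Delta x_k-M\Delta x_{k-1}.$$
Let $b=\Delta v_k/(2(2M+1)\kappa)$ and $g=F(x_{k-1}+b)-F(x_{k-1})$, so that $\|g\|\le\kappa\|b\|$. The point $x_{k-1}+b$ is used only in the proof. Monotonicity between this point and each of $x_k$ and $x_{k-2}$ gives
$$\begin{aligned}0&\le(M+1)\langle\Delta f_k-g,\Delta x_k-b\rangle+M\langle\Delta f_{k-1}+g,\Delta x_{k-1}+b\rangle\\
&\le\eta(d_k+d_{k-1})-\langle\Delta v_k,b\rangle+\kappa\|b\|\|\Delta z_k\|+(2M+1)\kappa\|b\|^2 .\end{aligned}$$
Substituting $b$, we obtain
$$\|\Delta v_k\|^2\le(8+4\eta)\kappa(d_k+d_{k-1})+2\kappa\|\Delta v_k\|\|\Delta z_k\| .$$
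Young's inequality yields $\|\Delta v_k\|^2\le(16+8\eta)\kappa(d_k+d_{k-1})+4\kappa^2\|\Delta z_k\|^2$, which implies (17).

*Potential class.* Here $\eta^2\kappa=10^{-8}$. The function $\tilde P(x)=P(x)-P(0)-\langle F(0),x\rangle$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and attains its minimum $0$ at the origin. Take
$$\Phi_k=\tilde P(x_k)+\tfrac12\|x_k\|^2,\qquad d_k=M^2\|\Delta x_k\|^2+\frac{M}{2\kappa}\|\Delta f_k\|^2 .$$
The stated bounds hold because $\frac12\|x\|^2\le\tilde P(x)\le\frac\kappa2\|x\|^2$. We use the standard inequality [8, Theorem 2.1.5]
$$\tilde P(y)\ge\tilde P(x)+\langle\nabla\tilde P(x),y-x\rangle+\frac1{2\kappa}\|\nabla\tilde P(y)-\nabla\tilde P(x)\|^2 .$$
It gives $\langle f_k,\Delta x_k\rangle\ge\tilde P(x_k)-\tilde P(x_{k-1})+\|\Delta f_k\|^2/(2\kappa)$, and also $\|f_k\|^2\le2\kappa\Phi_k$. In addition, $\langle f_k,x_k\rangle\ge\Phi_k$ by strong convexity, and $\langle\Delta x_k,x_k\rangle\ge\frac12\Delta\|x_k\|^2$. Expanding $\langle f_k+M\Delta x_k,x_k+M\Delta x_k\rangle$ now proves (16).

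Finally, $\tilde v_k=z_k+(f_k-x_k)$. Strong monotonicity gives $\|f_k-x_k\|\le\|f_k\|$ and $\|\Delta f_k-\Delta x_k\|\le\|\Delta f_k\|$. Hence
$$\|\Delta v_k\|^2\le2\|\Delta z_k\|^2+4\kappa\eta d_k,\qquad \|\tilde v_k\|^2\le2\|z_k\|^2+4\kappa\Phi_k .$$
These imply (17) and (18). $\square$

**Theorem 2.** *Consider either class, with any $r\ge1$, any positive gains, any $h\ge0$ and any $x_0\in\mathcal X$. The controller (11), (14), (15) produces an admissible trajectory, and*
$$\|x(t)-x^*\|\le6\sqrt\kappa\;e^{-t/(74M\tau)}\|x_0-x^*\|\qquad\text{for all }t\ge0,$$
*where $M\tau$ satisfies (10).*

**Proof.** Admissibility is Lemma 6. For $k\ge1$, put
$$\Gamma_k=\langle\tilde v_{k-1}+(1+\beta)\Delta v_{k-1},y_k\rangle .$$
Test the projection inequality for $y_k$ at $0\in\mathcal X$, and use $\langle F(0),y_k\rangle\ge0$. This gives
$$\Delta\|y_k\|^2+\|\Delta y_k\|^2+2\eta\Gamma_k\le0. \tag{19}$$
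By (13) and the identity $\Delta\langle\tilde v_k,\xi_k\rangle=\langle\tilde v_k,\Delta\xi_k\rangle+\langle\Delta v_k,\xi_{k-1}\rangle$, we have
$$\Gamma_k=\langle\tilde v_k,z_k\rangle+\Delta\Psi_k+2\beta\langle\Delta v_k,\Delta\xi_k\rangle+(1+\beta)\langle\Delta v_{k-1},\Delta y_k\rangle,$$
where $\Psi_k=\beta\langle\tilde v_k,\xi_k\rangle-(1+\beta)\langle\Delta v_k,y_k\rangle$.

Define
$$A_k=\|\Delta\xi_k\|^2,\qquad Q_k=\eta^2\|\Delta v_k\|^2,\qquad U_k=\|y_k\|^2+2\Phi_k+2\eta\Psi_k .$$
From (16), (19) and $\beta\le2$,
$$\begin{aligned}\Delta U_k&\le-\|\Delta y_k\|^2+8\sqrt{Q_kA_k}+6\sqrt{Q_{k-1}}\,\|\Delta y_k\|-2\eta(\Phi_k+d_k)\\
&\le-\tfrac12\|\Delta y_k\|^2+\tfrac18A_k+128Q_k+18Q_{k-1}-2\eta(\Phi_k+d_k).\end{aligned}$$
Since $\Delta\xi_k=(\Delta\xi_{k-1}+\Delta y_k)/2$, we have $\|\Delta y_k\|^2\ge2A_k-A_{k-1}$. By (12), $\|\Delta z_k\|^2\le A_k+A_{k-1}$. So (17) gives
$$150Q_k\le\tfrac1{16}(A_k+A_{k-1})+\tfrac\eta4(d_k+d_{k-1}).$$
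Combining these estimates, the function $V_k=U_k+\frac9{16}A_k+18Q_k+\frac\eta4d_k$ satisfies
$$\Delta V_k\le-\tfrac14A_k-4Q_k-\tfrac32\eta d_k-2\eta\Phi_k\le-\eta(\Phi_k+d_k+A_k+Q_k). \tag{20}$$

We now bound $V_k$ on both sides. Let $N_k=\Phi_k+\|y_k\|^2+A_k$. By (13),
$$\|\xi_k\|^2\le2N_k,\qquad \Phi_k+\|z_k\|^2\le5N_k,\qquad \|y_k\|\le\sqrt{\Phi_k}+\sqrt{d_k}+2\sqrt{A_k}.$$
The last inequality gives $N_k\le7(\Phi_k+d_k+A_k)$. The first two, together with (18), give
$$2\eta|\Psi_k|\le\tfrac1{50}N_k+6\sqrt{Q_k}\,\|y_k\|\le\tfrac1{50}N_k+\tfrac12\|y_k\|^2+18Q_k .$$
Consequently,
$$\tfrac25N_k\le V_k\le2.02N_k+36Q_k+d_k\le36(\Phi_k+d_k+A_k+Q_k). \tag{21}$$

By (20) and (21), $(1+\eta/36)V_k\le V_{k-1}$ and $V_0\le5\kappa\|x_0\|^2$. Hence $V_k\le5\kappa e^{-k/(37M)}\|x_0\|^2$.

For $t\in[k\tau,(k+1)\tau]$, (11) shows that $x(t)$ is a convex combination of $x_k$, $\xi_k$ and $\xi_{k+1}$. Each of these has squared norm at most $5V_k$. The claim follows from $k\ge t/\tau-1$. $\square$

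## 5 Optimal settling time and comparisons

The two bounds solve Problem 1 up to constants.

**Theorem 3.** *Let $\chi=\kappa$ for the general class and $\chi=\sqrt\kappa$ for the potential class. Suppose $\chi\ge3600$ and $0<\epsilon\le1/\kappa$. There are an absolute constant $c>0$ and a constant $C'_r$ depending only on $r$ such that*
$$c\Big(\frac1{\alpha_1}+\frac\chi{\alpha_2}+\chi h\Big)\ln\frac1\epsilon\ \le\ T^*\ \le\ C'_r\Big(\frac1{\alpha_1}+\frac\chi{\alpha_2}+\chi h\Big)\ln\frac1\epsilon .$$

**Proof.** The lower bound follows from Theorem 1. By Theorem 2, the time $74M\tau\ln(6\sqrt\kappa/\epsilon)$ is achievable. It is at most $148M\tau\Lambda$, because $6\sqrt\kappa\le\kappa\le1/\epsilon$. Now apply (10). $\square$

With continuous measurement and a common gain $\alpha$, the orders of $T^*/\ln(1/\epsilon)$ are as follows.

| Integrator order | Potential games | General games |
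|---|---|---|
| $r=1$ | $1/\alpha$ | $1/\alpha$ |
| each fixed $r\ge2$ | $\sqrt\kappa/\alpha$ | $\kappa/\alpha$ |

*Comparison with the single-integrator design of [1].* For a prescribed $\alpha$, the gain condition of [1] can be met by multiplying the costs by a factor $\lambda<4\mu\alpha/\theta^2$. Consider a decoupled, unconstrained coordinate with curvature $\mu$. Under that design, its error decays as $e^{-\lambda\mu t}$. Every such tuning therefore has worst-case settling time at least $\kappa^2\Lambda/(4\alpha)$. Theorem 3 improves on this value by a factor of order $\kappa^2$ and shows that no further improvement in order is possible. Sampling preserves the optimal order exactly when $h=O(1/(\kappa\alpha))$.

*Comparison with the multi-integrator design of [1].* That design evaluates $F$ at $\zeta^{r-1}$, so Theorem 1 does not apply to it. With unlimited evaluations at unplayed profiles, the players could compute a feasible approximation of $x^*$ and hold $\zeta^r$ there. They would then settle in time $O_r(\Lambda/\alpha_1)$. The term $\chi\Lambda/\alpha_2$ is thus the price of learning the costs by playing.

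*Comparison with gain conditions for optimization.* The rate theorem of [6, Theorem 4.8] ties the first gain to the convergence rate and takes the second gain sufficiently large. Theorem 1 shows that a separation of this kind is necessary for any guarantee that is uniform over instances. Suppose $r\ge2$, $\chi\ge3600$, and controllers ensure $\|x(t)-x^*\|\le Ce^{-\varrho t}\|x_0-x^*\|$ on the whole class, with $C$ independent of the instance. Letting $\epsilon\to0$ gives $\alpha_1\ge\varrho$ and $\alpha_2\ge\chi\varrho/31000$. Only one barrier gain can therefore stay comparable to the rate as $\kappa$ grows.

## 6 Conclusion

We determined, up to factors depending on the integrator order, the worst-case settling time of safe GNE seeking from rest with measured pseudo-gradients. The result covers large $\kappa$ and accuracy $\epsilon\le1/\kappa$. The smallest barrier gain contributes only its own time constant. The second smallest acts like a sampling period, even when measurement is continuous. The remaining gains do not affect the order.

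The numerical constants were not optimized. The lower bound uses a number of players that grows with $1/\epsilon$, and it is proved for deterministic controllers. Sharp bounds for a fixed number of players or constraints remain open, as does the optimal time when communication over the network is also charged.
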